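# An Elementary Proof of Probabilistic Safety for Online Learning with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter built on a learned model protects the plant only while its optimization problem has a solution. Castañeda et al. proposed an event-triggered Gaussian Process (GP) learning scheme for keeping a Control Barrier Function (CBF) filter feasible. Their main theorem states that the safe set is then forward invariant with high probability. In this article, we give an elementary proof of that theorem. Like them, we assume a model error of bounded kernel norm, bounded noise, smooth problem data, a safe input direction at the initial state, and sufficiently large exploration inputs. Their confidence parameter also needs the sampled inputs to stay in a bounded set; we cover a second parameter that does not. Beyond a standard GP confidence bound, the proof uses only the triangle inequality and textbook calculus. It gives an explicit exploration gain and needs no relative degree or non-orthogonality assumption. As in the original theorem, invariance holds up to the maximal time of existence, which may be finite.

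## I. Introduction

### A. Motivation & Key Idea

A controller that learns while it operates must remain safe before its model is accurate. Castañeda, Choi, Jung, Zhang, Tomlin and Sreenath [1] address this by monitoring whether some input direction is known to increase the barrier function. When that knowledge is about to be lost, their controller applies a large input in that direction and measures the response. Their main result [1, Thm. 5] is that the closed loop is safe with probability at least $1-\delta$.

Our proof rests on one observation. The CBF derivative is linear in the augmented input $y=(1,u)$, so its lower confidence bound can also be evaluated at $y=(0,e)$. The resulting number is a guaranteed gain in safety per unit of input along $e$. For a car, it is the braking effect that the data can vouch for. When it is positive, three things follow:

- Moving far enough along $e$ makes any input feasible.
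- Sliding along $e$ matches the feasible sets of nearby states, which makes the filter Lipschitz.
- One measurement at the input $\alpha e$ reduces the uncertainty along $e$ to $O(1/\alpha)$, so the number stays positive.

### B. Related Work

CBF filters for known dynamics are developed in [2]. The kernel used below comes from [3], and the filter and its eigenvalue test come from [4]. The proof in [1] squares the cone constraint to obtain feasibility and treats exploration by a limit in the gain. It then invokes a sensitivity theorem for parametric programs [5], an existence theorem for hybrid automata [6], and the invariance theorem of [2]. We keep the algorithm and the idea of a large exploratory input, but use none of these three theorems.

The closest later work is by Lederer et al. [7]. For a different algorithm, acting on single-input linear systems with a nonlinear input perturbation, they derive an explicit excitation amplitude and exclude Zeno behavior. Our gain condition is in the same spirit. Capone et al. [8] recover feasibility after it has been lost. Lipschitz continuity of cone-constrained filters is proved in [9] for scalar inputs, and in [10, Prop. 5.4] through Robinson's strong regularity.

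The devices we combine are classical. Inequality (6) is the basic step in the analysis of GP bandits [11], and it also appears in [8], [10]. The function $\rho_N$ is a recession function [12, Sec. 8]. Adding the optimality conditions of two nearby problems is standard in sensitivity analysis; see, e.g., [13]. The final sign argument is folklore; see [14] for related comparison results.

### C. Contributions

Under Assumptions 1–3 below, and with either confidence parameter of Lemma 1, this article provides:

1. A proof of pointwise feasibility by a single triangle inequality (Section IV).
2. An explicit exploration gain, computable before the measurement is taken, that gives recursive feasibility (Section V).
3. A direct proof of [1, Thm. 5], including existence and uniqueness of the trajectory (Section V-B).

We also show that a time-triggered sample can destroy the eigenvalue condition, a case that [1] overlooks (Section VI). Our proof covers it.

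### D. Notations

$B$, $\gamma$: barrier function and comparison function

$\mu_N$, $\sigma_N$: GP mean and standard deviation after $N$ samples

$\bar\sigma$, $\beta_N$: noise bound and confidence parameter

$\mathcal E$: confidence event (4)

$c_N(x,u)$, $\rho_N(x,e)$: lower confidence bounds for an input and for a direction (5)

$\lambda_N(x)$, $e_N(x)$: the eigenvalue and eigenvector written $\lambda_\dagger$, $e_\dagger$ in [1]

$\varepsilon$, $\tau$, $\Delta t$: trigger threshold, sampling period, and longest exploration time

$|\cdot|$: Euclidean norm

## II. Problem Statement

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^m, \tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is open and $f,g$ are unknown and locally Lipschitz. We are given a nominal model $\tilde f,\tilde g$, a reference controller $u_{\rm ref}$, a $C^1$ function $B:\mathcal X\to\mathbb R$, and a strictly increasing function $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$. The safe set is $\mathcal X_{\rm safe}=\{x\in\mathcal X:B(x)\ge0\}$.

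Let $\theta=(L_fB+\gamma(B),\,L_gB)\in\mathbb R^{m+1}$, so that
$$\dot B(x,u)+\gamma(B(x))=\theta(x)^T(1,u).$$
Define $\tilde\theta$ in the same way from the nominal model. The function to be learned is $\Delta(x,y)=(\theta(x)-\tilde\theta(x))^Ty$, for $y\in\mathbb R^{m+1}$.

**Problem 1.** Show that the learning controller of [1], whose trajectory is defined on a maximal interval $[0,\tau_{\max})$, satisfies
$$\mathbb P\big\{x(0)\in\mathcal X_{\rm safe}\ \Rightarrow\ x(t)\in\mathcal X_{\rm safe}\ \ \forall t\in[0,\tau_{\max})\big\}\ge1-\delta. \tag{2}$$

Here $\delta\in(0,1)$, and the probability is over the measurement noise of a run started at an arbitrary state.

## III. Gaussian Process-based Probabilistic Safety Filter

### A. Gaussian Process Regression for Learning $\Delta$

Given kernels $k_1,\dots,k_{m+1}$ on $\mathcal X$, define
$$k_c\big((x,y),(x',y')\big)=y^T\operatorname{diag}\big(k_1(x,x'),\dots,k_{m+1}(x,x')\big)\,y'.$$
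The $j$th sample is taken at a point $q_j=(x_j,y_j)$, with $y_j=(1,u_j)$, and returns $z_j=\Delta(q_j)+\xi_j$. Put $K_N=[k_c(q_i,q_j)]_{i,j\le N}$ and $\mathbf k(q)=[k_c(q,q_j)]_{j\le N}$. The posterior mean at $q=(x,y)$ is $\mu_N(q)=\mathbf z^T(K_N+\bar\sigma^2I)^{-1}\mathbf k(q)$, which is linear in $y$. The posterior variance is
$$\begin{aligned}\sigma_N^2(q)&=k_c(q,q)-\mathbf k(q)^T(K_N+\bar\sigma^2I)^{-1}\mathbf k(q)\\&=\min_{a\in\mathbb R^N}\ \big[k_c(q,q)-2a^T\mathbf k(q)+a^TK_Na\big]+\bar\sigma^2|a|^2 ,\end{aligned}$$
which is a quadratic form in $y$.

**Assumption 1.** The kernels are bounded and $k_i(x,x)>0$. The function $\Delta$ has norm at most $\eta$ in the reproducing kernel Hilbert space (RKHS) of $k_c$. The noise satisfies $|\xi_j|\le\bar\sigma$, with $\bar\sigma>0$, and has mean zero given $q_j$ and the past.

The bracket above is nonnegative, and it is positive when $a=0$ and $y\ne0$. Hence $\sigma_N(x,\cdot)$ is a norm. Taking $a=0$, or $a$ equal to the $j$th coordinate vector, gives
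$$\sigma_N(x,(1,0))\le\sqrt{k_1(x,x)},\qquad \sigma_N(q_j)\le\bar\sigma\quad(j\le N). \tag{3}$$

The following published bound is the only non-elementary result we use. Its version (a) is the one imported by [1].

**Lemma 1** (Confidence bound). Let Assumption 1 hold, and choose $\beta_N$ in one of two ways.

(a) [11, Thm. 6] All $y_j$ lie in a fixed bounded set $\mathcal Y$ spanning $\mathbb R^{m+1}$, and
$$\beta_N^2=2\eta^2+300\,\kappa_{N+1}\ln^3\big((N+1)/\delta\big),$$
where $\kappa_N$ is the supremum of $\frac12\ln\det(I+\bar\sigma^{-2}K_N)$ over $N$ points of $\mathcal X\times\mathcal Y$.

(b) [15, Thm. 3.11] The kernels are continuous, the inputs are unrestricted, and
$$\beta_N=\eta+\big(\ln\det(I+\bar\sigma^{-2}K_N)+2\ln(1/\delta)\big)^{1/2}.$$

Then the event
$$\mathcal E=\big\{|\Delta(x,y)-\mu_N(x,y)|\le\beta_N\sigma_N(x,y)\quad\forall N\ge0,\ x\in\mathcal X,\ y\in\mathbb R^{m+1}\big\} \tag{4}$$
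has probability at least $1-\delta$.

Appendix A matches this wording to the cited statements. From here on, the argument is deterministic.

### B. Probabilistic Safety Filter (GP-CBF-SOCP)

Define the lower confidence bound $\ell_N(x,y)=\tilde\theta(x)^Ty+\mu_N(x,y)-\beta_N\sigma_N(x,y)$, and set
$$c_N(x,u)=\ell_N(x,(1,u)),\qquad \rho_N(x,e)=\ell_N(x,(0,e)). \tag{5}$$
On $\mathcal E$, for all $N$, $x$ and $y$,
$$\ell_N(x,y)\ \le\ \theta(x)^Ty\ \le\ \ell_N(x,y)+2\beta_N\sigma_N(x,y). \tag{6}$$
In this notation, the filter of [1] is the second-order cone program
$$u_N^*(x)=\arg\min_{u\in\mathbb R^m}|u-u_{\rm ref}(x)|^2\quad\text{s.t.}\quad c_N(x,u)\ge0. \tag{7}$$

## IV. Analysis of Pointwise Feasibility

Let the row vector $b_N(x)$ be the mean prediction of $L_gB(x)$, so that $\rho_N(x,e)=b_N(x)e-\beta_N\sigma_N(x,(0,e))$. The feasibility tradeoff matrix of [1] is the symmetric matrix $\mathcal F_N(x)$ given by
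$$\begin{aligned}e^T\mathcal F_N(x)e&=\beta_N^2\sigma_N^2(x,(0,e))-(b_N(x)e)^2\\&=-\rho_N(x,e)\,\big[b_N(x)e+\beta_N\sigma_N(x,(0,e))\big].\end{aligned} \tag{8}$$
Let $\lambda_N(x)$ be its least eigenvalue. If it is negative, it is simple, since the form is positive definite on the kernel of $b_N(x)$. In that case $e_N(x)$ denotes the unit eigenvector with $b_N(x)e_N(x)>0$.

**Lemma 2** (Safe directions). If $\lambda_N(x)<0$, then $\rho_N(x,e_N(x))>0$. Conversely, if $\rho_N(x,e)>0$ for some $e$, then $\lambda_N(x)<0$. Moreover, for all $u$, $e$ and $\alpha\ge0$,
$$c_N(x,u+\alpha e)\ge c_N(x,u)+\alpha\rho_N(x,e). \tag{9}$$
In particular, (7) is feasible wherever $\lambda_N(x)<0$.

*Proof.* The bracket in (8) is positive if $e=e_N(x)$, and also if $\rho_N(x,e)>0$. This gives the first two claims. Inequality (9) is the triangle inequality for $\sigma_N(x,\cdot)$, applied to $(1,u)+\alpha(0,e)$. ∎

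## V. Safe Online Learning and Recursive Feasibility

### A. The Safe Online Learning Strategy

We state the algorithm of [1] in continuous time, which is the setting of its analysis. Fix $\varepsilon>0$, $\tau>0$ and $\Delta t\ge0$. In [1, Remark 8], exploration is taken to be instantaneous, which is the case $\Delta t=0$. The same proof allows the exploration input to be held.

> **Algorithm 1.** Start at $x(0)$ with $N_0\ge0$ samples. Repeat the following, where $x$ is the current state and $N$ is the number of samples at the start of the pass.
>
> *Filtering pass, if $\lambda_N(x)<-\varepsilon$.* Apply the feedback $u_N^*$ until $\lambda_N$ reaches $-\varepsilon$ or time reaches the next multiple of $\tau$. If $\lambda_N<-\varepsilon$ still holds at the end, take a sample at the current state and input.
>
> *Exploration pass, if $\lambda_N(x)\ge-\varepsilon$.* Let $M=N$ if $\lambda_N(x)<0$, and $M=N-1$ otherwise. Put $e=e_M(x)$ and choose $\alpha>0$ with
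> $$\alpha\,\rho_M(x,e)>\max\Big\{-c_M(x,0),\ 2\beta_{N+1}\big(\bar\sigma+\sqrt{k_1(x,x)}\big)\Big\}. \tag{10}$$
> Apply $u_{\rm safe}=\alpha e$ and take a sample. Hold this input for time $\Delta t$, stopping earlier if $c_M(\cdot,u_{\rm safe})$ or $-\lambda_{N+1}(\cdot)$ falls to half its initial value.

Condition (10) quantifies the requirement in [1] that $\alpha$ be large. If $\rho_M(x,e)>0$, every large $\alpha$ satisfies it. Indeed, $\beta_{N+1}$ is independent of $\alpha$ in case (a) and is $O(\sqrt{\ln\alpha})$ in case (b). In neither case does it depend on the new measurement. We fix any measurable rule for choosing $\alpha$ from the past.

The option $M=N-1$ covers a situation in which [1] provides no safe input: a time-triggered sample has just made $\lambda_N(x)\ge0$. We then use the direction that was known before that sample.

Let $\tau_{\max}$ be the total duration of the passes, and let $N(t)$ count the samples taken up to and including time $t$. The run ends if the solution ceases to exist during a pass or if an instruction is undefined. We will see that the latter cannot happen on $\mathcal E$.

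### B. Theoretical Analysis

We first show that exploration preserves a safe direction, provided there is one to begin with.

**Assumption 2.** $\lambda_{N_0}(x(0))<0$.

**Lemma 3** (One sample suffices). Let Assumption 1 hold. Suppose that sample $N+1$ is taken at state $x$ with input $\alpha e$, where $\alpha>0$ satisfies (10) for some $M\le N$. Then $c_M(x,\alpha e)>0$ and, on $\mathcal E$, $\lambda_{N+1}(x)<0$.

*Proof.* See Appendix B. ∎

Next, we need the filter to define a unique flow between samples.

**Assumption 3.** The functions $L_{\tilde f}B$, $L_{\tilde g}B$, $\gamma(B)$ and $u_{\rm ref}$ are $C^2$. For every fixed dataset and input $u$, the functions $\mu_N(x,(1,u))$ and $\sigma_N(x,(1,u))$ are $C^2$ in $x$.

As polynomials in $u$, both $\mu_N$ and $\sigma_N^2$ have coefficients that are linear combinations of finitely many of their values. These coefficients are therefore $C^2$ in $x$. Since $\sigma_N(x,(1,u))>0$, it follows that $c_N$ is jointly $C^2$. Also, $\rho_N$ and $\lambda_N$ are continuous.

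**Lemma 4** (Lipschitz continuity of the filter). Under Assumptions 1 and 3, for a fixed dataset, $u_N^*$ is uniquely defined and locally Lipschitz on the open set $\{x\in\mathcal X:\lambda_N(x)<0\}$.

*Proof.* See Appendix C. ∎

**Theorem 1** (Unique execution and recursive feasibility). Let Assumptions 1–3 hold, with $\beta_N$ as in Lemma 1. On $\mathcal E$, every instruction of Algorithm 1 is defined, the algorithm generates a unique trajectory, and $\lambda_{N(t)}(x(t))<0$ for all $t\in[0,\tau_{\max})$. Thus (7) is feasible throughout. Moreover, $\tau_{\max}>0$, unless $\Delta t=0$ and infinitely many samples are taken at $t=0$.

*Proof.* We show by induction that each pass starts with $\lambda_N(x)<0$ or $\lambda_{N-1}(x)<0$. Assumption 2 gives this for the first pass.

A filtering pass has a unique solution by Lemma 4 and the Picard–Lindelöf theorem. Its duration is positive by continuity. It keeps $\lambda_N\le-\varepsilon$ and adds at most one sample, so the claim holds for the next pass.

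In an exploration pass, the induction hypothesis gives $\lambda_M(x)<0$. By Lemma 2, condition (10) can be met. By Lemma 3, both monitored quantities start out positive, so the duration is positive if $\Delta t>0$. The input is constant, so the solution is unique. The stopping rule keeps $c_M(\cdot,u_{\rm safe})>0$ and $\lambda_{N+1}<0$ up to the end of the pass, which closes the induction. ∎

**Theorem 2** (Main result: forward invariance with high probability). Let Assumptions 1–3 hold, with $\beta_N$ as in Lemma 1. For all $\varepsilon>0$, $\tau>0$ and $\Delta t\ge0$, the plant (1) under Algorithm 1 satisfies (2).

*Proof.* Work on $\mathcal E$, which has probability at least $1-\delta$. The applied input satisfies $c_N\ge0$ in a filtering pass and $c_M>0$ in an exploration pass. By the first inequality in (6),
$$\tfrac{d}{dt}B(x(t))\ge-\gamma\big(B(x(t))\big) \tag{11}$$
in the interior of every pass.

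Suppose that $B(x(0))\ge0$ and $B(x(t_1))<0$ for some $t_1<\tau_{\max}$. Let $t_0$ be the last zero of $B(x(t))$ before $t_1$. The right side of (11) is positive on $(t_0,t_1]$, and only finitely many passes meet $[t_0,t_1]$. Hence the continuous function $B(x(t))$ increases on this interval. This gives $B(x(t_1))>0$, a contradiction. ∎

**Remark 1** (Relation to the original theorem). Theorem 5 of [1] is the case $\Delta t=0$ with choice (a). Our Assumption 1 is the regression setting of [1, Lemma 2], and our Assumptions 2 and 3 are its Assumptions 2 and 5. We have not used the validity of the CBF, the relative degree condition, or the non-orthogonality condition (its Assumptions 1, 3 and 4). Its Assumption 4 also lists the trigger times as a sequence with one update each. That excludes the exception in Theorem 1, so $\tau_{\max}>0$ in the setting of [1].

**Remark 2** (Other exploration inputs). When $\Delta t=0$, time advances only during filtering passes. Theorem 2 then follows from Lemmas 1, 2 and 4 alone, for any exploration inputs to which Lemma 1 applies. The original theorem therefore does not depend on our gain (10) or on our choice of $M$. Their purpose is to ensure that every exploration pass ends with a safe direction.

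**Remark 3** (Time horizon). As in [1], we do not claim that $\tau_{\max}=\infty$. The passes may accumulate in finite time, or the state may leave every compact subset of $\mathcal X$.

## VI. Examples

Two examples explain the provisions made in Section V. Neither is needed for the proof.

### A. A Time-Triggered Sample Can Change the Sign of $\lambda_N$

Take the scalar plant $\dot x=au$ with an exact nominal model. Let $B(x)=x$, $\gamma(s)=s$, $k_1=k_2\equiv1$ and $u_{\rm ref}\equiv0$, with no initial data and $x(0)>\beta_0$. Then $\lambda_0=\beta_0^2-a^2$ and $u_0^*(x(0))=0$.

If $\lambda_0<-\varepsilon$, the state rests until time $\tau$, when a sample is taken with $u=0$. This sample does not affect the posterior at $y=(0,1)$, so $\lambda_1=\beta_1^2-a^2$. Both choices in Lemma 1 give $\beta_1>\beta_0$, and neither depends on $a$. For $\beta_0<a<\beta_1$ and $\varepsilon<a^2-\beta_0^2$, we obtain $\lambda_0<-\varepsilon$ and $\lambda_1>0$. The last step in the proof of [1, Lemma 5], according to which such samples preserve the sign, therefore fails.

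### B. Instantaneous Exploration Can Stall

Let $m=1$, $\Delta t=0$ and $-\varepsilon\le\lambda_{N_0}(x(0))<0$. Write $G=|L_gB(x(0))|$ and suppose that $2G^2\le\varepsilon$. On $\mathcal E$, inequality (6) and Appendix B show that each exploration sample gives $0<\rho_{N+1}\le G$ and $2\beta_{N+1}s<G$, where $s=\sigma_{N+1}(x,(0,e))$. By (8),
$$-\lambda_{N+1}=\rho_{N+1}(\rho_{N+1}+2\beta_{N+1}s)<2G^2\le\varepsilon .$$
The trigger thus fires indefinitely at $t=0$. This is the exception in Theorem 1, and any $\Delta t>0$ removes it.

## VII. Conclusion

We have proved the safety theorem of [1] by evaluating the lower confidence bound on input directions. One positive value of this bound makes the filter feasible and locally Lipschitz, and determines a sufficient exploration gain. Invariance then follows from the sign of $\dot B$ outside the safe set. A natural next step is to find conditions that exclude the accumulation of passes for this algorithm, as [7] does in its setting.

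## Appendix: Proofs and Intermediate Results

### A. The Form of Lemma 1

Both cited theorems bound $|\Delta-\mu_N|$ by $\beta_N\sigma_N$, simultaneously for all $N\ge1$ and all points of the kernel's domain, with adaptively chosen samples. The case $N=0$ is the Cauchy–Schwarz inequality, since $\beta_0\ge\eta$. A finite run can be padded with noise-free dummy samples.

Version (b) requires a separable RKHS and conditionally $\bar\sigma$-sub-Gaussian noise. These follow from continuity of the kernels and from Hoeffding's lemma. The regularization parameter is $\bar\sigma^2$.

Version (a) requires a bounded kernel, normalized by a common rescaling of $\sqrt{k_c}$, $\Delta$ and the noise. Apply it on $\mathcal X\times\operatorname{conv}(\mathcal Y\cup-\mathcal Y)$. This leaves $\kappa_N$ unchanged, because $\det(I+\bar\sigma^{-2}K_N)$ is even and convex in each $y_j$ by the Schur complement formula. The convex hull is a neighborhood of the origin. Both sides of the inequality in (4) are positively homogeneous in $y$, so it extends to all $y$.

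### B. Proof of Lemma 3

By (9) and (10), $c_M(x,\alpha e)\ge c_M(x,0)+\alpha\rho_M(x,e)>0$.

Put $s=\sigma_{N+1}(x,(0,e))$. Since $\alpha(0,e)=(1,\alpha e)-(1,0)$, the triangle inequality and (3) give $\alpha s\le\bar\sigma+\sqrt{k_1(x,x)}$. Hence $2\beta_{N+1}s<\rho_M(x,e)$ by (10). Using (6) at $y=(0,e)$, once for each dataset,
$$\rho_{N+1}(x,e)\ \ge\ L_gB(x)e-2\beta_{N+1}s\ \ge\ \rho_M(x,e)-2\beta_{N+1}s\ >\ 0 .$$
Lemma 2 now gives $\lambda_{N+1}(x)<0$. ∎

### C. Proof of Lemma 4

Drop the index $N$. Fix $\bar x$ with $\lambda(\bar x)<0$, and let $e=e(\bar x)$. By Lemma 2, $\rho(x,e)>0$ on a neighborhood of some closed ball $U$ centered at $\bar x$. For such $x$ and any $v\in\mathbb R^m$, (9) shows that $s\mapsto c(x,v+se)$ has derivative at least $\rho(x,e)$ on $\mathbb R$. It therefore has exactly one zero $\varphi(x,v)$, which is $C^2$ by the implicit function theorem. By construction,
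$$v\text{ is feasible at }x\iff\varphi(x,v)\le0,\qquad \varphi(x,v+se)=\varphi(x,v)-s. \tag{12}$$

The feasible set is nonempty, closed and convex, so $u^*(x)$ is the unique projection of $u_{\rm ref}(x)$ onto it. Since $|u^*(x)-u_{\rm ref}(x)|\le|\varphi(x,u_{\rm ref}(x))|$, the set $u^*(U)$ lies in a closed ball $W$.

Take $x,x'\in U$, with minimizers $u,u'$. Put $h=|x-x'|$, $d=|u-u'|$, and
$$p=u-u_{\rm ref}(x),\qquad p'=u'-u_{\rm ref}(x'),\qquad w=\varphi(x',\cdot)-\varphi(x,\cdot).$$
By compactness there is a constant $L$, independent of $x$ and $x'$, such that $|p|\le L$, $|u_{\rm ref}(x)-u_{\rm ref}(x')|\le Lh$, and $|w|,|\nabla w|\le Lh$ on $W$.

By (12), $u'-w(u')e$ is feasible at $x$, and $u+w(u)e$ is feasible at $x'$. The optimality conditions for the two projections give
$$p^T\big(u'-w(u')e-u\big)\ge0,\qquad p'^T\big(u+w(u)e-u'\big)\ge0 .$$
Adding them,
$$(p-p')^T(u-u')\le\big(w(u)-w(u')\big)\,e^Tp+w(u)\,e^T(p'-p).$$
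The left side is at least $d^2-Lhd$, and the right side is at most $L^2hd+Lh(d+Lh)$. Thus $d^2\le Ch(d+h)$ with $C=L^2+2L$. Either $d\le h$, or $d^2\le2Chd$. In both cases $d\le\max\{1,2C\}\,h$. ∎
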